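# ASYNCHRONOUS SOCIAL LEARNING WITH FADING PARTICIPATION: EXACT RATES AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asynchronous social learning is known to succeed when the combination matrices are i.i.d., at a rate set by the Perron vector of their mean. We extend this theorem to independent matrices whose links may fade over time, each at its own speed. Hitting-time conditions of optimal order give almost sure learning and the exact asymptotic rate. When links are active with power-law probabilities, we obtain a necessary and sufficient condition for learning on every strongly connected graph, together with the growth exponent of the smallest log-belief ratio. Beyond this threshold, an agent can remain undecided forever even though the network driven by the mean matrices learns.

**Index Terms**— Social learning, asynchronous updates, nonstationary random networks, hitting times, fractional moments.

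## 1. INTRODUCTION

In social learning, agents identify an unknown hypothesis by alternating local Bayesian updates with geometric averaging of their neighbors' beliefs [1, 2]. Cemri et al. [3], building on [4], allowed agents to be absent at random. Their main theorem assumes i.i.d. combination matrices with a primitive mean. It states that each log-belief ratio at time $i$ is almost surely $i\langle\pi,d\rangle+o(i)$, where $\pi$ is the Perron vector of the mean and $d$ collects the agents' KL divergences.

Participation is seldom stationary. Users lose interest and sensors ration their batteries, and they do so at different speeds. The informed agents may then lose almost all their influence to uninformed agents who keep talking.

Earlier extensions do not cover this situation. The large deviations analysis in [5] concerns i.i.d. symmetric matrices. The work [6] treats independent matrices under arithmetic averaging, but requires every agent's centrality to stay bounded away from zero. Vanishing weights are studied in [7–9], where the weights are deterministic and decay at a common order. We allow random links, a different order on each link, and vanishing centralities, and we prove two results.

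**i)** Theorem 1 contains [3, Theorem 1]. If the mean network reaches the informed agents in time $o(i)$, all agents learn almost surely. If it reaches each of them in time $o(i/\log i)$, then under a moment condition the log-belief ratios are asymptotic to $\sum_{t\le i}\langle\pi_t,d\rangle$. Neither $o$ can be replaced by $O$.

**ii)** Theorem 2 settles the case of power-law activity. An explicit number $\gamma$ determines whether the network learns and how fast. For the absence protocols of [3] on undirected graphs, $\gamma$ has a closed form.

We use the backward random walk that underlies [4]. Once averaged over the matrices, this walk is a Markov chain with rare transitions, as studied in simulated annealing [10–14], and our barrier and spanning-forest quantities come from that literature. Beliefs, however, depend on the realized matrices, and their expectations can diverge while they stay bounded. Our main tool for this difficulty is a comparison of fractional moments of random matrix products with the Green function of the mean chain (Lemma 4). The idea of using fractional moments is borrowed from localization theory [15].

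**Notation:** We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the maximum norm, and $P^D$ for the principal submatrix of $P$ on $D$. Positive constants $c,C$ may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. A *window* is a set of times $(n,2n]$ with $n$ a power of two.

## 2. PROBLEM SETUP

There are $K\ge2$ agents and a finite hypothesis set $\Theta$ containing the true state $\theta^\star$. Agent $k$ observes $\xi_{k,i}\sim L_k(\cdot|\theta^\star)$. The observations are i.i.d. over time and may be dependent across agents. Given random left-stochastic matrices $A_i=[a_{\ell k,i}]$, the beliefs follow

$$\psi_{k,i}(\theta)\propto L_k(\xi_{k,i}|\theta)\,\mu_{k,i-1}(\theta),\qquad \mu_{k,i}(\theta)\propto\prod_\ell\psi_{\ell,i}(\theta)^{a_{\ell k,i}}.\tag{1}$$

Fix $\theta\ne\theta^\star$ and define

$$x_{k,i}=\log\frac{L_k(\xi_{k,i}|\theta^\star)}{L_k(\xi_{k,i}|\theta)},\qquad \nu_{k,i}=\log\frac{\mu_{k,i}(\theta^\star)}{\mu_{k,i}(\theta)},\qquad d_k=\mathbb E x_{k,i}.$$

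Truth learning, $\mu_{k,i}(\theta^\star)\to1$, is equivalent to $\nu_{k,i}\to\infty$ for every $\theta\neq\theta^\star$. The *informed* agents form the set $\mathcal I=\{k:d_k>0\}$. For all other agents, $x_{k,i}=0$ a.s.

Let $P_i=A_i^\top$, $\bar P_i=\mathbb EP_i$, and $\Phi_{i,t}=P_iP_{i-1}\cdots P_t$, with $\Phi_{i,i+1}=I$. Then (1) becomes

$$\nu_i=P_i(\nu_{i-1}+x_i)=\Phi_{i,1}\nu_0+\sum_{t=1}^i\Phi_{i,t}x_t.\tag{2}$$

## 3. CONVERGENCE OF BELIEFS

The following assumptions hold throughout. Only the first differs from [3].

**Assumption 1 (Nonstationary asynchronous matrices).** *The $A_i$ are independent of each other and of the observations. For every $i$, the positive off-diagonal entries of $\bar P_i$ are the edges of one fixed strongly connected graph. On each edge, $\bar P_j(k,\ell)/\bar P_i(k,\ell)\to1$ whenever $i\to\infty$ and $j/i\to1$.* ■

**Assumption 2 (Finite divergences).** *Every $d_k$ is finite.* ■

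**Assumption 3 (Positive priors).** *All initial beliefs are positive.* ■

**Assumption 4 (Identifiability).** *For each $\theta\ne\theta^\star$, the set $\mathcal I$ is nonempty.* ■

Assumption 1 allows constant means, and also means such as $i^{-b}(\log i)^{b'}$ with exponents depending on the link. Since $\mathbb Ee^{-x_{k,i}}\le1$, Assumption 2 gives $\mathbb E\|x_i\|<\infty$.

Let $\pi_i$ be the Perron probability vector of $\mathbb EA_i$. For nonempty $\mathcal J\subseteq[K]$, let $T_i(\mathcal J)$ be one plus the largest expected hitting time of $\mathcal J$, over all starting states, for the homogeneous chain with transition matrix $\bar P_i$. We write $T_i(\ell)$ for $T_i(\{\ell\})$.

The *walk from $(k,i)$* starts at $X_{i+1}=k$ and runs backward in time. Given the matrices, $X_t$ is drawn from row $X_{t+1}$ of $P_t$, for $t=i,\dots,1$. If $\mathcal A$ is the σ-field of the matrices, then $\mathbb P(X_t=\ell\mid\mathcal A)=\Phi_{i,t}(k,\ell)$. Without conditioning, the walk is a Markov chain with transitions $\bar P_i,\bar P_{i-1},\dots$. Define

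$$w_{k\ell,i}=\sum_{t=1}^i\Phi_{i,t}(k,\ell),\qquad m_{k,i}=\sum_\ell w_{k\ell,i}\,d_\ell,\qquad \underline m_i=\min_km_{k,i}.$$

Since $m_i=P_i(m_{i-1}+d)$, the sequence $\underline m_i$ is nondecreasing.

**Lemma 1 (From visits to beliefs).**

*(a) If $\underline m_i\to\infty$ a.s., then $\nu_{k,i}\to\infty$ in probability. If $\underline m_i/\log i\to\infty$ a.s., then $\liminf_i\nu_{k,i}/m_{k,i}\ge1$ a.s.*

*(b) Let $V_{k,J}$ count the times $t\le 2^J$ at which the walk from $(k,2^J)$ is in $\mathcal I$. Suppose that $\sum_J\mathbb P(V_{k,J}<v_J)<\infty$ for every $k$. Then a.s., for all large $J$ and all $i\ge2^J$, we have $\underline m_i\ge\frac12v_J\min_{\ell\in\mathcal I}d_\ell$.*

*Proof.* (a) As $\lambda\downarrow0$, the quotient $(e^{-\lambda x_{\ell,t}}-1)/\lambda$ decreases to $-x_{\ell,t}$, and it is integrable at $\lambda=1$. Given $\epsilon\in(0,1)$, we can therefore choose $\lambda\in(0,1]$ with $\mathbb Ee^{-\lambda x_{\ell,t}}\le e^{-\lambda(1-\epsilon/2)d_\ell}$ for all $\ell$. Each row of $\Phi_{i,t}$ is a probability vector. Hölder's inequality across agents, independence over time, and Markov's inequality give

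$$\mathbb P\big(\nu_{k,i}\le(1-\epsilon)m_{k,i}\mid\mathcal A\big)\le e^{\|\nu_0\|}e^{-\lambda\epsilon m_{k,i}/2}.\tag{3}$$

Both claims follow, the second by Borel–Cantelli.

(b) The series $\sum_J\mathbb P(V_{k,J}<v_J\mid\mathcal A)$ has finite mean, so its terms tend to zero a.s. Hence eventually $\sum_{\ell\in\mathcal I}w_{k\ell,2^J}=\mathbb E[V_{k,J}\mid\mathcal A]\ge v_J/2$. Monotonicity of $\underline m_i$ finishes the proof. ■

We next compare the walk with a homogeneous chain. Let $P$ be irreducible and row-stochastic. Take $D\subseteq[K]$ and $z\in(0,1]$, with $z<1$ or $D\ne[K]$. The Green function $G_D=(I-zP^D)^{-1}$ counts the expected visits of a chain that is killed on leaving $D$, and also with probability $1-z$ at each step.

Add a vertex $\dagger$ to $D$. Give the edge $u\to v$ weight $zP(u,v)$ for distinct $u,v\in D$, and give $u\to\dagger$ weight $1-z+z\sum_{v\notin D}P(u,v)$. Let $\mathcal F$ be the set of spanning trees directed toward $\dagger$. Let $\mathcal F_{k\ell}$ be the set of spanning forests directed toward the two roots $\ell$ and $\dagger$, with $k$ in the tree of $\ell$. The matrix forest theorem [16, Theorem 1.2] states that

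$$G_D(k,\ell)=\frac{\sum_{F\in\mathcal F_{k\ell}}\operatorname{wt}(F)}{\sum_{F\in\mathcal F}\operatorname{wt}(F)},\tag{4}$$

where $\operatorname{wt}(F)$ is the product of the edge weights.

Call two stochastic matrices *$\rho$-close* if their off-diagonal entries agree within a factor $\rho$, and put $\bar\rho=\rho^{2K}$. By (4), their Green functions agree within a factor $\rho^{2|D|-1}\le\bar\rho$. Their hitting times are row sums of Green functions, and their Perron entries are reciprocals of mean return times, so these also agree within $\bar\rho$ (compare [17]). The next lemma combines this fact with an averaging device from Markov decision theory [18].

**Lemma 2 (Comparison with a homogeneous chain).** *Let $X_0=k,X_1,\dots$ be a Markov chain whose transition matrices are all $\rho$-close to $P$. Let $\pi$ and $T$ refer to $P$.*

*(a) The sum $\sum_{t\ge0}z^t\,\mathbb P(X_0,\dots,X_t\in D,\ X_t=\ell)$ is within a factor $\bar\rho$ of $G_D(k,\ell)$.*

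*(b) For every $N\ge1$,*

$$\bar\rho^{-1}\pi_\ell\big(N-\bar\rho T(\ell)\big)\le\sum_{t<N}\mathbb P(X_t=\ell)\le\bar\rho\,\pi_\ell\big(N+\bar\rho T(\ell)\big).$$

*(c) Let $R=(I-(1-1/n)P)^{-1}$. For $n\ge n_0(K,\rho)$, we have $\sum_{t<n}\mathbb P(X_t=\ell)\asymp R(k,\ell)$, with constants depending only on $K$ and $\rho$.*

*Proof.* (a) Denote the sum by $y(\ell)$. It is finite because, from any state and time, killing occurs within $K$ steps with probability bounded below. Define row $u$ of $\tilde P$ by averaging row $u$ of the successive transition matrices, with weights proportional to the terms of $y(u)$. If there are no nonzero terms, use row $u$ of $P$. Then $\tilde P$ is $\rho$-close to $P$, and the row vector $y$ satisfies $y=e_k^\top+zy\tilde P^D$. Thus $y$ is a row of the Green function of $\tilde P$, and (4) applies.

(b) Make the same construction with $y(u)=\sum_{t<N}\mathbb P(X_t=u)$. Then $y(I-\tilde P)$ is the law of $X_0$ minus the law of $X_N$. The vector $h$ of mean hitting times of $\ell$ under $\tilde P$ satisfies $(I-\tilde P)h=\mathbb 1-e_\ell/\tilde\pi_\ell$. Multiplying by $y$ gives

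$$|N-y(\ell)/\tilde\pi_\ell|\le\|h\|\le\bar\rho T(\ell).$$

Finally, $\tilde\pi_\ell$ is within a factor $\bar\rho$ of $\pi_\ell$.

(c) Put $z=1-1/n$. The upper bound follows from (a), since $z^t\ge1/e$ for $t<n$. For the lower bound, let $z'=1-M/n$ with $1\le M\le n/2$. By (4), the Green function on $[K]$ with parameter $z'$ is at least $(2M)^{-K}R$. Moreover, $(z'/z)^t\le e^{1-M}$ for $t\ge n$. Applying (a) at $z'$ and at $z$ yields

$$\sum_{t<n}\mathbb P(X_t=\ell)\ge\big(\bar\rho^{-1}(2M)^{-K}-\bar\rho e^{1-M}\big)R(k,\ell).$$

A large fixed $M$ makes the coefficient positive. ■

By Assumption 1, there is $\epsilon>0$ such that $\bar P_j$ and $\bar P_i$ are $2$-close for large $i$ and $i\le j\le(1+\epsilon)i$. Iterating, there is one $\rho$ such that $\bar P_t$ is $\rho$-close to $\bar P_n$ whenever $n\le t\le2n$. Lemma 2 thus applies within each window, after extending the finite sequence of transitions by the reference matrix.

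We also use the following moment bound. Suppose $V$ counts visits to a state during an interval, and the expected number of remaining visits is at most $B$ from every state and time. Ordering the visit times and using the Markov property gives

$$\mathbb EV^r\le r!\,B^r,\qquad r=1,2,\dots\tag{5}$$

**Lemma 3 (Tracking the Perron vectors).** *If $T_i(\ell)=o(i/\log i)$, then $\Pi_i=\sum_{t\le i}\pi_{\ell,t}$ satisfies $\Pi_i/\log i\to\infty$, and $w_{k\ell,i}/\Pi_i\to1$ a.s. for every $k$.*

*Proof.* The return time formula gives $\pi_{\ell,t}\ge1/T_t(\ell)$, which proves the first claim.

Choose integers $N=N_n$ with $T_n(\ell)=o(N)$ and $N=o(n/\log n)$, and put $B=N\pi_{\ell,n}$. For $i\in(n,2n]$, divide $(n,i]$ into at most $2n/N$ blocks of length at most $N$. The mean matrices within a block are $(1+o(1))$-close, uniformly over the blocks.

Let $V$ count the visits to $\ell$ during one block by the walk from $(k,i)$. Condition on the earlier steps of the walk, but not on $\mathcal A$. Lemma 2(b) and (5) give

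$$\mathbb EV=\sum_{t\in\text{block}}\pi_{\ell,t}+o(B),\qquad \mathbb EV^r\le r!(CB)^r.$$

Hence $\mathbb Ee^{\lambda V}\le\exp(\lambda\mathbb EV+C\lambda^2B^2)$ for $|\lambda|\le c/B$. Put $U=\sum_{t=n+1}^i(1_{\{X_t=\ell\}}-\pi_{\ell,t})$. Iterating over the blocks gives

$$\mathbb Ee^{\lambda U}\le\exp\Big\{\frac{2n}N\big(C\lambda^2B^2+|\lambda|\,o(B)\big)\Big\}.$$

By Jensen's inequality, the same bound holds for $\mathbb E[U\mid\mathcal A]$. Fix $\epsilon\in(0,1)$ and take $\lambda=\pm c\epsilon/B$ with $c$ small. For large $n$,

$$\mathbb P\Big(\Big|\sum_{t=n+1}^i\big(\Phi_{i,t}(k,\ell)-\pi_{\ell,t}\big)\Big|>\epsilon n\pi_{\ell,n}\Big)\le2e^{-c\epsilon^2n/N}\le n^{-2}.$$

These bounds are summable over $k$, $i$ and the windows. Since

$$w_{k\ell,i}=\sum_{t=n+1}^i\Phi_{i,t}(k,\ell)+\sum_j\Phi_{i,n+1}(k,j)\,w_{j\ell,n},$$

the error $E_i=\max_k|w_{k\ell,i}-\Pi_i|$ a.s. satisfies $E_i\le E_n+\epsilon n\pi_{\ell,n}$ throughout all late windows. We have $n\pi_{\ell,n}\le C(\Pi_n-\Pi_{n/2})$, so summing over windows gives $E_i\le O(1)+C\epsilon\Pi_i$. Let $\epsilon\downarrow0$. ■

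**Theorem 1 (Learning under nonstationary asynchrony).** *Let $\Delta_i=\sum_{t\le i}\langle\pi_t,d\rangle$. Under Assumptions 1–4, the following hold for every agent $k$.*

*(a) If $T_i(\mathcal I)=o(i)$, then $\nu_{k,i}\to\infty$ a.s. If this condition holds for every $\theta\ne\theta^\star$, then $\mu_{k,i}(\theta^\star)\to1$ a.s.*

*(b) If $T_i(\ell)=o(i/\log i)$ for all $\ell\in\mathcal I$, then $\liminf_i\nu_{k,i}/\Delta_i\ge1$ a.s. Suppose in addition that either $\|x_1\|$ has a finite exponential moment, or $\Delta_i\ge ci^{1/p}$ and $\mathbb E\|x_1\|^p<\infty$ for some $p\ge1$. Then*

$$\nu_{k,i}/\Delta_i\xrightarrow{\text{a.s.}}1.\tag{6}$$

For constant means, the hitting times are constant, $\Delta_i=i\langle\pi,d\rangle$, and $p=1$ is admissible. This recovers [3, Theorem 1], without identical distributions or aperiodicity.

*Proof.* (a) Fix an integer $r$ and divide each window into $r$ nearly equal blocks. Apply Lemma 2(a) with $D=[K]\setminus\mathcal I$ and $z=1$, and then Markov's inequality. In all late windows, the walk visits $\mathcal I$ in each block with conditional probability at least $1/2$. Comparison with a binomial variable gives $\mathbb P(V_{k,J}<rJ/4)\le e^{-cJ}$ for large $J$. As $r$ is arbitrary, Lemma 1(b) gives $\underline m_i/\log i\to\infty$ a.s., and Lemma 1(a) applies.

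(b) Lemma 3 gives $m_{k,i}/\Delta_i\to1$ a.s. and $\Delta_i/\log i\to\infty$, so the lower bound follows from Lemma 1(a). With an exponential moment, the argument for (3) also works with the opposite sign and proves (6).

In the remaining case, condition on $\mathcal A$ and fix $\ell\in\mathcal I$. The weights $\alpha_t=\Phi_{i,t}(k,\ell)$ lie in $[0,1]$ and eventually sum to at most $C\Delta_i$. It suffices to prove

$$\sum_{t\le i}\alpha_t(x_{\ell,t}-d_\ell)=o(\Delta_i)\quad\text{a.s.}\tag{7}$$

If $p=1$, truncate $x_{\ell,t}$ at a constant level $M$. The centered bounded part contributes $o(i)$, by Hoeffding's inequality and Borel–Cantelli. By the strong law, the rest is at most $2i\,\mathbb E[|x_{\ell,1}|;|x_{\ell,1}|>M]+o(i)$. Let $M\to\infty$.

If $p>1$, put $p'=\min(p,2)$ and truncate at $\epsilon^2\Delta_i$. Since $\max_{t\le i}|x_{\ell,t}|=o(i^{1/p})$ a.s., the truncation eventually changes no term. It changes the mean of the sum by $o(\Delta_i)$. The centered terms are bounded by $M=2\epsilon^2\Delta_i$, and their total variance is at most $v=C\Delta_i^{3-p'}$. Bennett's inequality bounds the probability of a deviation $u=\epsilon\Delta_i$ by

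$$2\Big(\frac{ev}{uM}\Big)^{u/M}\le2\big(C_\epsilon\Delta_i^{1-p'}\big)^{1/(2\epsilon)}.$$

This is summable for every sufficiently small $\epsilon$, which proves (7). ■

## 4. THE LEARNING THRESHOLD

We now determine exactly when learning occurs for links whose activity follows power laws.

**Assumption 5 (Power-law activity).** *There are $b_{k\ell}\ge0$ and $\kappa<\infty$ such that, on each edge,*

$$\bar P_i(k,\ell)\asymp i^{-b_{k\ell}},\qquad\mathbb P\big(P_i(k,\ell)>0\big)\le\kappa\,\bar P_i(k,\ell).\tag{8}$$

■

The second condition says that a link fades by being used less often, while its mean weight when used stays bounded below. Every i.i.d. model satisfies (8) with all exponents zero.

Give each edge $u\to v$ the cost $b_{uv}$, and each edge $u\to\dagger$ the cost $1$. With $D=[K]$ and costs added over edges, define

$$g_{k\ell}=\min_{F\in\mathcal F}\operatorname{cost}(F)-\min_{F\in\mathcal F_{k\ell}}\operatorname{cost}(F).$$

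By (4), the matrix $R_n=(I-(1-1/n)\bar P_n)^{-1}$ satisfies $R_n(k,\ell)\asymp n^{g_{k\ell}}$. The ratio $R_n(k,\ell)/R_n(\ell,\ell)$ is the probability of reaching $\ell$ from $k$ before killing. Thus $g_{k\ell}\le g_{\ell\ell}$, and $g_{\ell\ell}\in[0,1]$ because $1\le R_n(\ell,\ell)\le n$.

Write $k\leadsto\ell$ if $g_{k\ell}=g_{\ell\ell}$, that is, if this probability stays bounded away from zero. The relation is reflexive, and it is transitive by the strong Markov property. Define

$$\gamma=\min_k\ \max\{g_{\ell\ell}:\ \ell\in\mathcal I,\ k\leadsto\ell\}\ \in\{-\infty\}\cup[0,1],\tag{9}$$

with $\max\emptyset=-\infty$.

An improbable route can carry a log-belief ratio of order $i$, so a polynomially small mean weight does not make the route negligible. The next lemma will show that its realized weight is much smaller than its mean.

**Lemma 4 (Fractional moments).** *Let $P$ be irreducible. Let $Q_1,Q_2,\dots$ be independent row-stochastic matrices whose means are $\rho$-close to $P$, with $\mathbb P(Q_t(u,v)>0)\le\kappa\,\mathbb EQ_t(u,v)$ for $u\ne v$. For $s\in(0,1]$, $z\in(0,1)$ and $k,\ell\in D$,*

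$$\sum_{t\ge0}z^t\,\mathbb E\big[(Q_1^D\cdots Q_t^D)(k,\ell)^s\big]\le C\,G_D(k,\ell),\tag{10}$$

*where $C$ depends only on $K,\rho,\kappa,s$.*

*Proof.* The hypotheses are preserved when the sequence is shifted, and they give $\mathbb EQ_t(u,v)^s\le\kappa\rho P(u,v)$ for $u\ne v$. We induct on $|D|$, the empty case being vacuous. Choose $j\in D$ that maximizes $G_D(j,j)$.

First take $k=\ell=j$. Consider the killed chain with transitions $\mathbb EQ_t$. Since $G_D(u,v)\le G_D(v,v)\le G_D(j,j)$, Lemma 2(a) bounds its expected lifetime, from any state and time, by $B=K\bar\rho\,G_D(j,j)\ge1$. By Markov's inequality and the Markov property, it survives $t$ steps with probability at most $2^{-\lfloor t/\lceil2B\rceil\rfloor}$. Jensen's inequality and $z^t\le z^{st}$ bound the left side of (10) by

$$\sum_{t\ge0}2^{-s\lfloor t/\lceil2B\rceil\rfloor}\le\frac{3B}{1-2^{-s}}\le C\,G_D(j,j).\tag{11}$$

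Now let $D'=D\setminus\{j\}$ and $k,\ell\in D'$. Splitting paths at their first and last visits to $j$ gives

$$G_D(k,\ell)=G_{D'}(k,\ell)+\sum_{u,v\in D'}G_{D'}(k,u)\,zP(u,j)\,G_D(j,j)\,zP(j,v)\,G_{D'}(v,\ell).\tag{12}$$

Write $Q^D_{a:b}=Q_a^D\cdots Q_b^D$. The same splitting expresses $Q^D_{1:t}(k,\ell)$ as $Q^{D'}_{1:t}(k,\ell)$ plus

$$\sum_{1\le a\le b<t}\ \sum_{u,v\in D'}Q^{D'}_{1:a-1}(k,u)\,Q_a(u,j)\,Q^D_{a+1:b}(j,j)\,Q_{b+1}(j,v)\,Q^{D'}_{b+2:t}(v,\ell).$$

The five factors are independent. Use the subadditivity of $y\mapsto y^s$, take expectations, multiply by $z^t$, and sum over $t$, then $b$, then $a$. The induction hypothesis handles the products on $D'$, and (11) handles the middle factor. Each resulting term is at most a constant times the corresponding term of (12). If $k=j$, omit the first two factors and the term avoiding $j$. If $\ell=j$, omit the last two factors and that term. ■

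**Theorem 2 (Sharp threshold and growth exponent).** *Let Assumptions 1–5 hold.*

*(a) If $\gamma>0$, then a.s., for all large $i$,*

$$i^\gamma(\log i)^{-C}\le\min_k\nu_{k,i}\le i^\gamma(\log i)^C.$$

*(b) If $\gamma=0$, then $\nu_{k,i}\to\infty$ in probability for every $k$. If also $a_{kk,i}\ge a>0$ for all $k,i$, there is an observation model with the same set $\mathcal I$ for which almost sure learning fails.*

*(c) If $\gamma=-\infty$, there is an agent $k$ with $\sup_i|\nu_{k,i}|<\infty$ a.s.*

Thus the network learns in probability if and only if $\gamma\ge0$ for every wrong hypothesis. With self-weights bounded below, it rejects $\theta$ almost surely for all observation models with informed set $\mathcal I$ if and only if $\gamma>0$.

*Proof.* **Step 1: lower bounds.** Let $\gamma\ge0$, and condition on the walk up to its position $X_{2n}=j$ at the top of a late window. Choose $\ell\in\mathcal I$ with $j\leadsto\ell$ and $g_{\ell\ell}\ge\gamma$. Let $V$ count the visits to $\ell$ in this window. Lemma 2(c) and (5) give $\mathbb EV\ge cR_n(\ell,\ell)$ and $\mathbb EV^2\le CR_n(\ell,\ell)^2$. By the Paley–Zygmund inequality, the window contains at least $cn^\gamma$ visits to $\mathcal I$ with conditional probability at least $c$.

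If $\gamma>0$, the last $\lceil C\log J\rceil$ windows before $2^J$ all fail to do so with probability at most $J^{-2}$. Lemma 1(b) gives $\underline m_i\ge i^\gamma(\log i)^{-C}$ eventually, and Lemma 1(a) gives the lower bound in (a). If $\gamma=0$, binomial comparison allows $v_J=cJ$ in Lemma 1(b). Lemma 1(a) then gives the first claim in (b).

**Step 2: a nearly closed set.** The rows of $R_n$ sum to $n$. Hence each $j$ has some $k$ with $g_{jk}=1$, which forces $g_{kk}=1$ and $j\leadsto k$. By transitivity, the minimum in (9) is attained at an agent with $g_{kk}=1$. Fix any such minimizer $k$, and let $S=\{\ell:k\leadsto\ell\}$.

From now on, Green functions use $P=\bar P_n$ and $z=1-1/n$, with $n$ large. No $j\in S$ satisfies $j\leadsto v$ for any $v\notin S$. So there is $\eta\in(0,1]$ such that the probability of leaving $S$ before killing obeys

$$\sum_{u\in S,\,v\notin S}G_S(j,u)\,z\bar P_n(u,v)\le Cn^{-\eta},\qquad j\in S.\tag{13}$$

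In particular, $R_n(k,k)\le G_S(k,k)+Cn^{-\eta}R_n(k,k)$. Together with $G_S(j,\ell)\le R_n(\ell,\ell)$, this gives

$$G_S(k,k)\ge cn,\qquad G_S(j,\ell)\le Cn^\gamma\quad(j\in S,\ \ell\in S\cap\mathcal I).\tag{14}$$

**Step 3: control over a whole window.** Let $\Phi^S_{i,t}=P_i^S\cdots P_t^S$. Apply Lemma 4 to $P_i,\dots,P_{n+1}$, followed by independent copies of $P_n$. Since $z^n\ge1/4$, for each fixed $i\in(n,2n]$ and $j,\ell\in S$ we get

$$\sum_{t=n+1}^{i+1}\mathbb E\,\Phi^S_{i,t}(j,\ell)^s\le C\,G_S(j,\ell).\tag{15}$$

For agent $k$, we claim the same bound with a maximum over $i$:

$$\sum_{t=n+1}^{2n+1}\mathbb E M_{\ell,t}^s\le C\,G_S(k,\ell),\qquad M_{\ell,t}=\max_{t-1\le i\le2n}\Phi^S_{i,t}(k,\ell).\tag{16}$$

For $\ell=k$, this follows from $M_{k,t}\le1$ and (14). For $\ell\ne k$, put $D=S\setminus\{k\}$. Split paths at their last visit to $k$, and bound the total weight of the part before that visit by one. This gives

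$$M_{\ell,t}\le\sum_{r=t}^{2n}\sum_{v\in D}P_r(k,v)\,\Phi^D_{r-1,t}(v,\ell).$$

By subadditivity, independence and Lemma 4, the sum in (16) is at most

$$Cn\sum_{v\in D}z\bar P_n(k,v)\,G_D(v,\ell)=Cn\,\frac{G_S(k,\ell)}{G_S(k,k)}.$$

Now (14) proves (16).

**Step 4: upper bounds.** For $j\in S$ and $i\in(n,2n]$, define

$$Y_{j,i}=\sum_{t=n+1}^i\sum_{\ell\in S}\Phi^S_{i,t}(j,\ell)\,|x_{\ell,t}|,\qquad Z_{j,i}=\sum_{t=n+1}^i\ \sum_{u\in S,\,v\notin S}\Phi^S_{i,t+1}(j,u)\,P_t(u,v).$$

By the strong law, there is an a.s. finite $\Gamma$ with $\|\nu_0\|+\sum_{t\le2n}\|x_t\|\le\Gamma n$ for all $n$. This also bounds $\|\nu_{t-1}+x_t\|$ for $t\le2n$. Iterating (2) on the coordinates in $S$ gives

$$\Big|\nu_{j,i}-\sum_{t=n+1}^i\sum_{\ell\in S}\Phi^S_{i,t}(j,\ell)\,x_{\ell,t}\Big|\le\max_{u\in S}|\nu_{u,n}|+\Gamma nZ_{j,i}.\tag{17}$$

Let $Y_n^*=\max_{n<i\le2n}Y_{k,i}+\max_{j\in S}Y_{j,2n}$, and define $Z_n^*$ likewise. Both $\Phi^S_{i,t+1}$ and $M_{u,t+1}$ are independent of $P_t$. Therefore (13)–(16) give

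$$\mathbb EY_n^*\le Cn^\gamma\,\mathbb E\|x_1\|,\qquad\mathbb E(Z_n^*)^s\le Cn^{-\eta},\qquad\max_{j,i}\mathbb EZ_{j,i}^s\le Cn^{-\eta},\tag{18}$$

where $C$ depends only on $s$ and the law of the matrices. If $\gamma=-\infty$, then $S\cap\mathcal I=\emptyset$ and $Y_n^*=0$ a.s.

Take $s=\eta/4$, so that $\mathbb P(Z_n^*>n^{-2})\le Cn^{-\eta/2}$. Markov's inequality and Borel–Cantelli along powers of two show that a.s., in all late windows,

$$Z_n^*\le n^{-2},\qquad Y_n^*\le n^\gamma\log^2n,$$

with $n^{-\infty}=0$. By (17), both $\max_{n<i\le 2n}|\nu_{k,i}|$ and $\max_{u\in S}|\nu_{u,2n}|$ are then at most

$$\max_{u\in S}|\nu_{u,n}|+Y_n^*+\Gamma/n.\tag{19}$$

Summing over windows proves the upper bound in (a), and also (c).

**Step 5: the critical case.** Let $\gamma=0$ and choose $\ell\in S\cap\mathcal I$. Give all informed agents the same observation. Under both hypotheses, it is an erasure with probability $1-\epsilon$. Otherwise it is exponential, with rate $2$ under $\theta^\star$ and rate $1$ under $\theta$. Its log-likelihood ratio $x$ satisfies

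$$x\le\log2,\qquad\mathbb Ex>0,\qquad\mathbb E|x|\le2\epsilon,\qquad\mathbb P(x<-u)=\tfrac\epsilon4e^{-2u}\quad(u>0).$$

With probability tending to one, there is a first time $\sigma\in(n,2n]$ with $x_{\ell,\sigma}<-\frac14\log n$. This time is independent of the matrices. By (17) and (19),

$$\nu_{\ell,\sigma}\le O(1)+\sum_{n'<n}Y_{n'}^*+\log2\sum_{n<t<\sigma}\ \sum_{v\in S\cap\mathcal I}\Phi^S_{\sigma,t}(\ell,v)+\Gamma nZ_{\ell,\sigma}-\frac a4\log n,$$

where $n'$ runs over powers of two and $O(1)$ is a.s. bounded.

Condition on $\sigma$. The double sum has bounded mean by (14) and (15), and $nZ_{\ell,\sigma}\to0$ in probability by (18). By (18) and Markov's inequality, $\sum_{n'<n}Y^*_{n'}\le C\epsilon\log n$ with probability at least $1/2$. Choose $\epsilon$ with $C\epsilon<a/4$. Then each late window contains a time with $\nu_{\ell,i}<0$ with probability at least $1/2-o(1)$. Hence $\nu_{\ell,i}<0$ infinitely often with probability at least $1/2$. ■

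## 5. ASYNCHRONOUS PROTOCOLS

Let $A$ be a fixed irreducible left-stochastic matrix with positive diagonal. Agent $\ell$ is present at time $i$ with probability $q_{\ell,i}>0$, independently across agents and time. An absent agent sends nothing. As in [3], each receiver either adds the missing weights to its self-weight or renormalizes the remaining ones.

Suppose $q_{\ell,i}\sim c_\ell i^{-b_\ell}$. For $\ell\ne k$, the first protocol has $\bar P_i(k,\ell)=q_{\ell,i}a_{\ell k}$. In the second, a positive $a_{\ell k}$ is replaced by a polynomial in the other agents' presence probabilities, which converges and takes values in $[a_{\ell k},1]$. Both protocols satisfy Assumptions 1 and 5 with $b_{k\ell}=b_\ell$, and both have self-weights bounded below.

**Corollary 1 (Undirected graphs).** *Suppose $a_{\ell k}>0$ if and only if $a_{k\ell}>0$. Let $\mathcal C_k$ be the connected component of $k$ in the subgraph of edges $\{u,v\}$ with $b_u+b_v\le1+b_k$. Then*

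$$\gamma=\min_k\ \max_{\ell\in\mathcal I\cap\mathcal C_k}(1+b_k-b_\ell).\tag{20}$$

*In particular, all agents reject $\theta$ in probability if and only if every $\mathcal C_k$ contains an informed agent.*

*Proof.* Set $b_\dagger=1$, and give each undirected edge $\{u,v\}$, including those at $\dagger$, the length $b_u+b_v$. The cost of a rooted forest is its length minus the sum of $b_u$ over its nonroot vertices. Thus

$$g_{k\ell}=\tau-\phi_{k\ell}-b_\ell,\tag{21}$$

where $\tau$ and $\phi_{k\ell}$ are the least lengths in $\mathcal F$ and $\mathcal F_{k\ell}$.

Suppose $\ell\notin\mathcal C_k$. In any forest of $\mathcal F_{k\ell}$, the path from $k$ to $\ell$ has an edge longer than $1+b_k$. Replacing that edge by $\{k,\dagger\}$ gives a shorter forest in $\mathcal F_{\ell\ell}$. So $k\leadsto\ell$ fails.

Suppose $\ell\in\mathcal C_k$. Then $\ell$ is joined to $\dagger$ by a path whose edges have length at most $1+b_k$. Any forest of $\mathcal F_{\ell\ell}$ is completed to a tree by one of these edges, so $g_{\ell\ell}\le1+b_k-b_\ell$. These two cases prove "$\le$" in (20).

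For the converse, build a minimum spanning tree by Kruskal's algorithm, breaking ties in favor of edges between agents. Given an agent $j$, let $\{k,\dagger\}$ be the last edge on its tree path to $\dagger$. When this edge was accepted, $k$ was already joined to all of $\mathcal C_k$ and was not joined to $\dagger$. Deleting it therefore gives a forest in $\mathcal F_{j\ell}$ for every $\ell\in\mathcal C_k$. Hence $g_{j\ell}\ge1+b_k-b_\ell\ge g_{\ell\ell}$. It follows that $j\leadsto\ell$ and $g_{\ell\ell}=1+b_k-b_\ell$, which proves "$\ge$". ■

If every $b_\ell\le1/2$, then each $\mathcal C_k$ is the whole network and $\gamma\ge1/2$. Such agents learn almost surely on every connected undirected graph. The first example below shows that the exponent $1/2$ is optimal.

## 6. EXAMPLES

In each example, only agent 1 is informed and the first protocol is used.

**A talkative agent can prevent learning.** Take the path $1-2-3$ with exponents $(b,b,0)$. Formula (20) gives $\gamma=1-b$ for $b\le1/2$, and $\gamma=-\infty$ for $b>1/2$. Now fix $b\in(1/2,1)$. Then $\tau=1+3b$ and $g_{33}=1$, and agent 3 attains the minimum in (9). By the proof of Theorem 2, $\nu_{3,i}$ is a.s. bounded. With exponents $(b,b,b)$, in contrast, $\gamma=1$. So learning is lost when agent 3 becomes more active.

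**The mean matrices no longer determine the outcome.** Keep the exponents $(b,b,0)$ with $b\in(1/2,1)$, but replace each $A_i$ by $\mathbb EA_i$. Since $\phi_{k1}\le3b$, formula (21) gives $g_{k1}\ge1-b$ for all $k$. Lemma 2(c) yields $\underline m_i\ge ci^{1-b}$ for large $i$, so this deterministic network learns a.s. by Lemma 1. By (2), the random network has the same expected log-belief ratios. There, $\mathbb E\nu_{3,i}\to\infty$ although $\nu_{3,i}$ is a.s. bounded.

**The conditions of Theorem 1 are sharp.** Take two agents, with all entries of $A$ equal to $1/2$. Then $T_i(1)=1+2/q_{1,i}$ and $\pi_{1,i}=q_{1,i}/(q_{1,i}+q_{2,i})$.

**i)** Let $q_{1,i}=1/i$ and $q_{2,i}=1$. Then $T_i(\mathcal I)=O(i)$ and $\gamma=0$. By Theorem 2(b), almost sure learning can fail.

**ii)** Let $q_{1,i}=\log(i+1)/i$ and $q_{2,i}=i^{-1/2}$. Then $T_i(1)=O(i/\log i)$ and $\Delta_i\sim2d_1\sqrt i\log i$. Each window contains $n^{1/2-o(1)}$ disjoint blocks of length $N=\lfloor\frac14\sqrt n\log n\rfloor$. With probability at least $n^{-1/4-o(1)}$, agent 2 is absent throughout a given block and the $x_{1,t}$ in that block sum to at least $d_1N/2$. These events are independent, so infinitely many occur a.s. Each raises $\nu_{1,i}$ by at least $c\Delta_n$ within $o(n)$ steps. Hence (6) fails, even for bounded log-likelihood ratios.

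**iii)** Let $q_{1,i}=i^{1/p-1}$ and $q_{2,i}=1$, so that $\Delta_i\asymp i^{1/p}$. Here $x_{1,i}=2\nu_{1,i}-\nu_{1,i-1}-\nu_{2,i-1}$. If (6) holds for both agents, then $x_{1,i}=o(i^{1/p})$ a.s., and Borel–Cantelli forces $\mathbb E|x_{1,1}|^p<\infty$. The moment of order $p$ in Theorem 1(b) is therefore necessary.
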